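# Efficient Lifting of Binomial Decision Rules to Fractional Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Auxiliary Bernoulli variables transfer exact binomial guarantees to bounded outcomes, at the price of binomial noise. Qiao et al. remove that price for one activation rule by averaging before clipping. We ask whether every rule built on the auxiliary count admits such an improvement. For decisions about a mean, it does. We give an explicit map, the averaged lift, from binomial rules to rules on $[0,1]^n$. For every sample size and outcome law, its errors on each side of the mean are stochastically no larger than those of the binarized rule. It therefore preserves exact minimaxity under every bowl-shaped loss. Among all rules with this dominance property, the lift is exactly optimal near binary laws. At a law with variance $\sigma^2$, its error probabilities are optimal up to $O(1/(\sigma\sqrt n))$ under a stated nondegeneracy condition. For regular rules, it multiplies the limiting error by $\sigma/\sqrt{\mu(1-\mu)}$. In particular, the binarized majority rules of Schlag and Stoye are inadmissible, and a closed-form gate on paired gains dominates them.

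## 1 Introduction

A rule for binary outcomes can be applied to bounded outcomes by replacing each observation with a coin of the same mean. The rule keeps its exact finite-sample guarantees [13, 14]. It also behaves as if the data were binary, however concentrated they are. For a given rule, we ask whether the guarantees can be kept while the added noise is removed.

Qiao et al. [11] achieve this for one rule. Their Rao-Blackwell (RB) calibrator clips a reciprocal of the auxiliary count and then averages. Their ACRC calibrator reverses the two operations. Both have the same minimax value. At the budget, however, the activation deficit of RB scales with $\sqrt{\mu(1-\mu)}$, while that of ACRC scales with the actual standard deviation $\sigma$. This argument is tied to the reciprocal. A majority vote or a minimax estimator has no evident unclipped version. Replacing it by its conditional action probabilities does not help, because the law of the action stays the same.

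We split an arbitrary rule into the decisions "is the mean above $p$?", one for each $p$. Each decision can be written with a minimum of two ACRC-type integrals, and averaging can precede that minimum. The main difficulty is to reassemble the improved decisions. They use different centers and different levels, yet they must be nested on every sample. We prove nesting by expressing each decision through unclipped Neyman-Pearson weights with nonnegative coefficients.

The paper makes three contributions.

1. **An improvement for every binomial rule.** The averaged lift dominates binarization in finite samples, for all laws and all bowl-shaped losses at once. Its risk is monotone in the convex order of the outcome law.
2. **Optimality among all improvements.** The lift is locally best in every direction leaving the Bernoulli family. At other laws it attains the Neyman-Pearson envelope up to a Berry-Esseen term.
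3. **Exactly minimax paired decisions.** A closed-form gate on signed gains is exactly minimax for regret, admissible, and adaptive to the variance.

## 2 Related Work

**Binarization and decision rules.** Schlag [13] uses the Bernoulli transformation to obtain exact tests and minimax rules for bounded means. Stoye [14] uses it for finite-sample minimax-regret treatment choice. The risk of a binarized rule depends on each outcome law only through its mean. Rules based on sample averages adapt to the variance and are asymptotically optimal [3]. Matching the size of each one-sided decision is the method of Karlin and Rubin [6], also used by Lehmann [8] to compare experiments. Their families have monotone likelihood ratios. We apply the idea when the outcome law is unrestricted.

**Inference for bounded means.** Romano and Wolf [12] combine finite-sample coverage with asymptotic efficiency. Gaffke's interval [10] and Gaussian-efficient betting [9] also have both properties. Leave-one-out sums appear in Hoeffding's description of unbiased estimators of zero [5] and in the duality of Zhu and Duchi [15].

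The closest work is LOOT-Bets [16]. That leave-one-out test has exact size, reduces to the randomized binomial test on binary data, and gives an efficient interval with exact coverage. Our single test (5) has these properties too and may coincide with it. We claim no priority for that test or for exact efficient intervals. A confidence bound uses one constant level. Our subject is an arbitrary decision rule, whose level varies with $p$, and the dominance and optimality of its lift.

**Averaging operators.** The product identity and the comparison of averaging with clipping come from [11]. Related integrals are mixtures of constant bets in [2, 7]. The induction behind our local optimality theorem resembles stepwise Bayes arguments [1].

## 3 Decisions about a Bounded Mean

Let $X_1,\ldots,X_n$ be iid from a law $F$ on $[0,1]$, with mean $\mu$ and variance $\sigma^2$. They may be normalized losses or rescaled paired gains. We index actions by $t\in[0,1]$, where $t$ denotes the action appropriate to mean $t$. A finite loss $\ell(\mu,t)\ge0$ is *bowl-shaped* if it is nonincreasing in $t$ on $[0,\mu]$ and nondecreasing on $[\mu,1]$. Examples include estimation error, treatment regret, and overspending or underspending a risk budget. Convexity is not required.

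For a possibly randomized rule $T'$ and a cut $p\in(0,1)\setminus\{\mu\}$, define

$$
\operatorname{err}_p(T',F)=
\begin{cases}
\Pr_F(T'>p),&\mu<p,\\
\Pr_F(T'\le p),&\mu>p.
\end{cases}\tag{1}
$$

For a test $\phi:[0,1]^n\to[0,1]$, the corresponding errors are $\mathbb E_F\phi$ and $1-\mathbb E_F\phi$.

Ordering (1) at every cut is equivalent to ordering the risks under every bowl-shaped loss. Indicator losses give one direction. Conversely, (1) orders $\max\{T',\mu\}$ and $\min\{T',\mu\}$ stochastically, and

$$
\ell(\mu,t)=\ell(\mu,\max\{t,\mu\})+\ell(\mu,\min\{t,\mu\})-\ell(\mu,\mu).
$$

A *binomial rule* $T$ is any randomized function of a count $K\in\{0,\ldots,n\}$ with values in $[0,1]$. Write $\Pr_p$ for $K\sim\operatorname{Binomial}(n,p)$ and $b_k(p)=\Pr_p(K=k)$. Given data $x$, draw independent $B_i\sim\operatorname{Bernoulli}(x_i)$. The binarized rule $T_{\rm RB}$ applies $T$ to $K_B=\sum_iB_i$. Its law under $F$ is the law of $T$ under $\Pr_\mu$.

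We say that $T'$ *improves on* $T$ if $\operatorname{err}_p(T',F)\le\operatorname{err}_p(T_{\rm RB},F)$ for every $F$ and every cut.

**What an improvement must preserve.** Define the level of $T$ at $p$ by

$$
\beta(p)=\Pr\nolimits_p(T>p).\tag{2}
$$

Take $F$ with mean $p$ and mix in a vanishing mass at zero, and then at one. The two cases of (1) force every improvement to satisfy $\Pr_F(T'>p)=\beta(p)$. We call a test *similar at* $(\beta,p)$ if its expectation is $\beta$ under every law with mean $p$. An improvement is thus a nested family of similar tests with prescribed levels.

## 4 The Averaged Lift with Fractional Outcomes

Fix $p\in(0,1)$ and $\beta\in[0,1]$. On binary data, the Neyman-Pearson test of size $\beta$ is $\operatorname{clip}(\tau_K)$, where clipping is to $[0,1]$ and

$$
\tau_k=\frac{\beta-\Pr_p(K>k)}{b_k(p)}.\tag{3}
$$

Among tests of that size, it minimizes the error at every Bernoulli mean other than $p$.

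For a vector $z$ with entries in $[0,1]$, let $\Pi_z(t)=\prod_j\{1-t(z_j-p)\}$. Every factor is nonnegative on $[-1/p,1/(1-p)]$. Define

$$
u(z)=\int_0^{1/(1-p)}\Pi_z(t)\,dt,\qquad
v(z)=\int_{-1/p}^0\Pi_z(t)\,dt,\tag{4}
$$

$$
h=\min\{(1-\beta)u,\ \beta v\},\qquad
\psi_{\beta,p}(x)=\beta+\sum_{i=1}^n(x_i-p)\,h(x_{-i}).\tag{5}
$$

At $p=0$, the integral $u$ is that of ACRC. Both $u$ and $v$ are affine in each coordinate, so they equal their averages over auxiliary Bernoulli variables. Thus $h$ averages before taking the minimum.

With an independent uniform variable $U$ and $\sup\emptyset=0$, the *averaged lift* of $T$ is

$$
T_+=\sup\{p\in(0,1):\psi_{\beta(p),p}(X)>U\}.\tag{6}
$$

**An example with small gains.** Let $p=\beta=1/2$, so the binomial test is majority vote with a fair tie-break. If every observation equals $(1+g)/2$ with $g>0$, then $\psi_{1/2,1/2}=1-(1-g)^n/2$. For $n=200$ and $g=0.02$, binarized majority errs with probability about $0.39$. The lift errs with probability about $0.009$.

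### 4.1 Nesting and finite-sample dominance

The first theorem shows that the tests in (6) describe a single decision rule.

**Theorem 4.1.** For every $x\in[0,1]^n$, we have $0\le\psi_{\beta,p}(x)\le1$. On a binary vector with $k$ ones, $\psi_{\beta,p}=\operatorname{clip}(\tau_k)$. For every binomial rule and every $x$, the function $p\mapsto\psi_{\beta(p),p}(x)$ is nonincreasing and right-continuous. Consequently,

$$
\Pr(T_+>p\mid X=x)=\psi_{\beta(p),p}(x).
$$

*Proof.* Put $e_0(x)=\prod_i\frac{1-x_i}{1-p}$ and $e_1(x)=\prod_i\frac{x_i}{p}$. Integrating $-\Pi_x'$ over the two intervals in (4) gives

$$
\sum_i(x_i-p)u(x_{-i})=1-e_0(x),\qquad
\sum_i(x_i-p)v(x_{-i})=e_1(x)-1.\tag{7}
$$

Let $D=(1-\beta)u-\beta v$, so $h=(1-\beta)u-D_+$. For $I\subseteq\{1,\ldots,n\}$, define

$$
\psi^I(x)=1-(1-\beta)e_0(x)-\sum_{i\in I}(x_i-p)D(x_{-i}).\tag{8}
$$

By (7), $\psi_{\beta,p}(x)=\psi^I(x)$ for $I=\{i:D(x_{-i})>0\}$. The function $D$ is symmetric and decreasing in each coordinate. This $I$ is therefore an *upper set*: $x_i\ge x_j$ whenever $i\in I$ and $j\notin I$. The collection of upper sets depends only on $x$.

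*Binary values.* Let $z\in\{0,1\}^{n-1}$ have $j$ ones. Substitute $\theta=p-tp(1-p)$ in (4) and use the beta integral for binomial tails. This gives

$$
u(z)=\frac{\Pr_p(K>j)}{m_j},\qquad v(z)=\frac{\Pr_p(K\le j)}{m_j},
$$

where $m_j=(n-j)p\,b_j(p)=(j+1)(1-p)b_{j+1}(p)$. Hence $D(z)$ equals $D_j=\{\Pr_p(K>j)-\beta\}/m_j$, and

$$
(n-k)pD_k=-\tau_k\quad(k<n),\qquad
k(1-p)D_{k-1}=1-\tau_k\quad(k>0).\tag{9}
$$

The term $1-(1-\beta)e_0$ equals $\tau_0$ at the zero vector and one at other binary vectors. For $0<k<n$, it follows that

$$
\psi_{\beta,p}=1-(1-\tau_k)_++(-\tau_k)_+=\operatorname{clip}(\tau_k).
$$

The endpoint values are $(\tau_0)_+$ and $\min\{1,\tau_n\}$. They also equal the clipped weights, since $\tau_0\le1$ and $\tau_n\ge0$.

*Nonnegative coefficients.* Fix $I$. Let a binary vector $B$ have $k$ ones, of which $m$ lie in $I$. Equations (8) and (9) give $\psi^I(B)=c_I(B)+J_I(B)\tau_k$. Here $c_I=1-m/k$ for $k>0$ and $c_I=0$ for $k=0$. For $0<k<n$,

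$$
J_I(B)=\frac mk-\frac{|I|-m}{n-k}
=\frac{\sum_{i\in I,\,j\notin I}(B_i-B_j)}{k(n-k)}.
$$

At $k=0$ and $k=n$, its values are $1-|I|/n$ and $|I|/n$. Since $\psi^I$ is affine in each coordinate,

$$
\psi^I(x)=\mathbb E_{B\mid x}c_I(B)
+\sum_{k=0}^n\tau_k\,\mathbb E_{B\mid x}\big[J_I(B)\mathbf 1\{K_B=k\}\big].\tag{10}
$$

Only the $\tau_k$ depend on $(\beta,p)$. Their coefficients are nonnegative for upper sets, because

$$
\mathbb E_{B\mid x}\big[(B_i-B_j)\mathbf 1\{K_B=k\}\big]
=(x_i-x_j)\Pr\Big(\sum_{r\ne i,j}B_r=k-1\Big).
$$

*Monotone paths.* Consider a continuous path of pairs $(\beta,p)$ on which every $\tau_k$ is nonincreasing. Along it, $\psi_{\beta,p}(x)$ is continuous and always equals one of finitely many nonincreasing functions (10). It is therefore nonincreasing. Otherwise it would pass through infinitely many increasing values at increasing first hitting times, and two of those times would use the same function.

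Lowering $\beta$ at fixed $p$ is such a path. Since $\psi_{0,p}=0$ and $\psi_{1,p}=1$, the range claim follows.

Now fix $p<p'$ and put $\varphi_j=\Pr(T>p\mid K=j)$. On the path $(\sum_j\varphi_jb_j(s),\,s)$ for $p\le s\le p'$,

$$
\tau_k=\varphi_k+\sum_{j<k}\varphi_j\frac{b_j(s)}{b_k(s)}
-\sum_{j>k}(1-\varphi_j)\frac{b_j(s)}{b_k(s)}.\tag{11}
$$

The ratios decrease in $s$ for $j<k$ and increase for $j>k$. Thus every $\tau_k$ is nonincreasing. This path ends at level $\Pr_{p'}(T>p)\ge\beta(p')$. Lowering that level to $\beta(p')$ proves nesting.

Finally, $\beta(p)$ is right-continuous and (5) is jointly continuous in $(\beta,p)$. Hence $T_+>p$ exactly when $\psi_{\beta(p),p}(X)>U$. ∎

**Why the tests fit together.** The level $\beta(p)$ can increase steeply with $p$, which works against nesting. Separate monotonicity in the level and in the cut would therefore be insufficient. Equation (10) combines both effects into the weights $\tau_k$, and (11) controls those weights for every binomial rule.

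Write $F\le_{\rm cx}G$ if $\int f\,dF\le\int f\,dG$ for every continuous convex $f$. Such laws have the same mean, and the Bernoulli law is the largest law with that mean.

**Theorem 4.2.** For every $n$, every binomial rule $T$, all $F\le_{\rm cx}G$ on $[0,1]$, and every cut $p\ne\mu$,

$$
\operatorname{err}_p(T_+,F)\le\operatorname{err}_p(T_+,G)\le\operatorname{err}_p(T_{\rm RB},F).\tag{12}
$$

The same ordering holds for risks under every bowl-shaped loss. The first member of (12) is strictly below the last if $F$ puts mass on $(0,1)$ and $p^n<\beta(p)<1-(1-p)^n$.

*Proof.* Independence in (5) gives

$$
\mathbb E_F\psi_{\beta,p}=\beta+n(\mu-p)\,\mathbb E_Fh(X_1,\ldots,X_{n-1}).\tag{13}
$$

The function $h$ is concave in each coordinate. Replacing coordinates one at a time gives $\mathbb E_Fh\ge\mathbb E_Gh$, which proves the first inequality. For the second, replace $G$ by its Bernoulli law. The lift then uses the Neyman-Pearson test with the same size as $\mathbf 1\{T>p\}$.

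The Jensen gap at a vector $z$ is exactly

$$
h(z)-\mathbb E_{B\mid z}h(B)
=\min\big\{\mathbb E_{B\mid z}D(B)_+,\ \mathbb E_{B\mid z}(-D(B))_+\big\}.\tag{14}
$$

The condition on $\beta(p)$ says that $D_0>0>D_{n-1}$. The gap is then positive on $(0,1)^{n-1}$, which proves strictness. ∎

If $T$ is minimax on the Bernoulli family for a bowl-shaped loss, $T_+$ is therefore exactly minimax over all laws on $[0,1]$. The construction does not use the loss.

## 5 From Dominance to Optimality

### 5.1 Exact optimality near binary laws

By Section 3, every competing improvement supplies a similar test at each cut. The next theorem compares (5) with all such tests at a fixed sample size.

**Theorem 5.1.** Let $\phi$ be similar at $(\beta,p)$, and let $H$ be a law on $(0,1)$. One of the following holds.

1. $\mathbb E_F\phi=\mathbb E_F\psi_{\beta,p}$ for every $F\ll\delta_0+\delta_1+H$.
2. For every $q\in(0,1)\setminus\{p\}$ and all sufficiently small $\eta>0$, the law $F=(1-\eta)\operatorname{Bernoulli}(q)+\eta H$ satisfies $\operatorname{err}_p(\psi_{\beta,p},F)<\operatorname{err}_p(\phi,F)$.

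Appendix A.1 gives the proof. Conditional on the fractional observations, (5) remains a threshold test in the number of ones. At the first order in $\eta$ where a competitor differs, similarity forces equal conditional sizes and the threshold test wins.

**Corollary 1.** No test has errors at most those of $\psi_{\beta,p}$ at every law and a smaller error at some law. The binarized Neyman-Pearson test has this admissibility property exactly when $\beta\le p^n$ or $\beta\ge1-(1-p)^n$.

Every improvement on $T$ either has the same distribution as $T_+$ under every $F$, or is strictly worse at some cut under laws arbitrarily close to the Bernoulli family.

### 5.2 Efficiency under general outcome laws

Away from binary laws, we bound how much any competitor can gain. Let $\Phi$ be the standard normal distribution function.

**Theorem 5.2.** For each $\gamma\in(0,1/2]$ there is a constant $C_\gamma$ with the following properties. For all $n$, all $p\in(0,1)$, all $\beta\in[\gamma,1-\gamma]$, and every $F$ with $\sigma>0$,

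$$
\left|\mathbb E_F\psi_{\beta,p}
-\Phi\!\left(\Phi^{-1}(\beta)+\frac{\sqrt n(\mu-p)}{\sigma}\right)\right|
\le\frac{C_\gamma}{\sigma\sqrt n}.\tag{15}
$$

If $\mu\ne p$, every test $\phi$ similar at $(\beta,p)$ satisfies

$$
\operatorname{err}_p(\phi,F)\ge\operatorname{err}_p(\psi_{\beta,p},F)-\frac{C_\gamma}{\sigma\sqrt n}.\tag{16}
$$

The competitor in (16) may be designed for the particular law $F$. Appendices A.2 to A.4 give the proof.

**Corollary 2.** Fix $F$ with $\sigma>0$. Suppose the levels of a sequence of binomial rules satisfy $\beta_n(\mu+s/\sqrt n)\to\Phi(b)$ for every real $s$, with $b$ finite. Then, for $Z\sim N(0,1)$,

$$
\sqrt n(T_+-\mu)\Rightarrow\sigma(Z+b).
$$

If the rules are nondecreasing functions of $K$, their binarized versions have limit $\sqrt{\mu(1-\mu)}\,(Z+b)$.

Both the bias and the noise are multiplied by $\sigma/\sqrt{\mu(1-\mu)}$. This is the ratio found in [11] between the activation deficits of ACRC and RB.

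## 6 Paired Decisions with the Averaged Lift

**Whether to activate a modification.** Let $g_1,\ldots,g_n\in[-1,1]$ be iid paired gains with mean $m$. An activation probability $w$ has regret $m_+-m\,\mathbb Ew$. Applying (5) to $x_i=(1+g_i)/2$ with $p=\beta=1/2$ gives

$$
w_{\rm pair}(g)=\frac12+\frac12\sum_{i=1}^ng_i
\min_{\pm}\int_0^1\prod_{j\ne i}(1\pm tg_j)\,dt.\tag{17}
$$

**Corollary 3.**

1. For every $n$, the gate (17) is exactly minimax for regret and admissible. For $n\ge2$, its regret is strictly below that of binarized majority whenever $m\ne0$ and $\Pr(|g_1|<1)>0$.
2. Let $c_*=\max_{d\ge0}d\,\Phi(-d)\approx0.17$ and $0<s_0<1$. Over laws with $\operatorname{Var}(g_1)\le s_0^2$, the maximum regret of (17) is $(c_*s_0+o(1))/\sqrt n$. That of binarized majority is $(c_*+o(1))/\sqrt n$.
3. Consider two independent arms with $n$ outcomes in $[0,1]$ each. The minimax-regret rule of [14] binarizes every outcome and chooses the arm with more successes, breaking ties fairly. Applied to paired differences, (17) has no larger regret under any outcome laws. The inequality is strict if $n\ge2$, the means differ, and both laws put mass on $(0,1)$.

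Multiplying the ACRC activation probability by (17) can only lower it. This gain gate therefore preserves the downside guarantees in [11].

**Estimating the mean.** The Hodges-Lehmann rule $T=(K+\sqrt n/2)/(n+\sqrt n)$ is minimax for squared error [4]. Corollary 2 applies with $b=(1/2-\mu)/\sqrt{\mu(1-\mu)}$. Theorem 4.2 with fourth-power loss gives uniform integrability, so

$$
n\,\mathbb E_F(T_+-\mu)^2\longrightarrow\frac{\sigma^2}{4\mu(1-\mu)}.
$$

Averaging over $U$ gives a nonrandomized, exactly minimax estimator with no larger risk. The usual extension, which replaces $K$ by $\sum_iX_i$, has limit $\sigma^2+(\mu-1/2)^2$. That limit is larger unless $\mu=1/2$ or $F$ is Bernoulli.

**Spending a risk budget.** The rule $T=(K+1)/(n+1)$ with action $w=\min\{1,\alpha/T\}$ is the RB calibrator before conditional averaging. Its lift makes both the realized excess $(\mu w-\alpha)_+$ and the shortfall from $\min\{1,\alpha/\mu\}$ stochastically no larger.

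ACRC does not have this two-sided property. Let $\alpha<1/2$, and let the loss be one with probability $2^{-n}$ and $1/2$ otherwise. On the sample containing only halves, its realized risk is

$$
\alpha(1+2^{-n})(1-2^{-n-1})>\alpha.
$$

This small excess occurs with probability tending to one, against one half for the binomial rule. Conversely, Theorem 4.2 does not transfer an expected-risk constraint to the lift. The two improvements give different guarantees.

**Algorithm 1: Evaluating the averaged lift**

*Input:* a binomial rule $T$, outcomes $x$, and a tolerance.

1. Draw one uniform $U$ and start from the interval $[0,1]$.
2. At its midpoint $p$, compute $\beta(p)$ by (2) and $\psi_{\beta(p),p}(x)$ by (5).
3. Keep the upper half if $\psi_{\beta(p),p}(x)>U$, and the lower half otherwise.
4. Repeat steps 2 and 3 until the tolerance is reached.

Theorem 4.1 justifies the bisection. Gauss-Legendre quadrature with $\lceil n/2\rceil$ nodes is exact for each leave-one-out integral, so (5) costs $O(n^2)$ arithmetic operations. A two-action decision needs one evaluation.

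**Fixed pools.** A randomly ordered sample without replacement from a pool of known size $M$ can simulate $n$ iid draws. When $d$ distinct users have been used, repeat a uniformly chosen one with probability $d/M$, and otherwise take the next unused user. All results then apply to the pool mean. This conversion gives up the finite-population variance reduction.

## 7 Discussion and Conclusion

The advantage of ACRC over RB is an instance of a general fact. Every binomial decision about a mean has an explicit extension that never does worse than binarization and adapts to the actual variance. Near binary laws, no other improvement does better.

The results are theoretical and concern one mean with a known range. We do not claim that the lift is monotone in each observation, and the constant in Theorem 5.2 is not optimized.

Three arms already require a different target. A rule that dominates symmetric binarized selection must choose each arm with probability $1/3$ at equal interior means, as raising one mean slightly shows. Selection by the largest sample mean violates this even in the limit when one variance is much larger than the others. We do not determine the best improvement in that setting.

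## A Complete Theory

Write $\psi=\psi_{\beta,p}$. Equation (7) gives two facts used below:

$$
\psi(x)=
\begin{cases}
1-(1-\beta)e_0(x),&\text{if every }D(x_{-i})\le0,\\
\beta e_1(x),&\text{if every }D(x_{-i})\ge0.
\end{cases}\tag{EC.1}
$$

### A.1 Local optimality and admissibility

*Proof of Theorem 5.1.* Fix $w\in(0,1)^f$ with $f<n$, and put $m=n-f$. Let $x(w,k)$ consist of $w$, then $k$ ones, then $m-k$ zeros. The numbers

$$
d_k=D(w,1^k,0^{m-1-k}),\qquad 0\le k<m,
$$

decrease in $k$. Let $k^*$ be the number that are positive.

If $k<k^*$, then $x(w,k)$ contains a zero and its smallest leave-one-out value of $D$ is $d_k>0$. If $k>k^*$, it contains a one and the largest such value is $d_{k-1}\le0$. By (EC.1),

$$
\psi(x(w,k))=0\quad(k<k^*),\qquad
\psi(x(w,k))=1\quad(k>k^*).\tag{EC.2}
$$

Average $\phi$ over coordinate permutations, which preserves its expectations. Put $\Delta=\psi-\phi$. If $\Delta$ vanishes almost everywhere for $(\delta_0+\delta_1+H)^n$, the first alternative holds. Otherwise let $f\in\{0,\ldots,n\}$ be the smallest integer such that $\Delta(x(w,\cdot))$ is nonzero on a set of $w$ with positive $H^f$ measure. With $m=n-f$, define

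$$
\Gamma(w,q)=\sum_{k=0}^m\Delta(x(w,k))\binom mkq^k(1-q)^{m-k}.
$$

For a law $H'\ll H$ and $F=(1-\eta)\operatorname{Bernoulli}(q)+\eta H'$, minimality of $f$ gives

$$
\mathbb E_F\Delta=\binom nf\eta^f\int\Gamma(w,q)\,d(H')^f(w)+O(\eta^{f+1}),\tag{EC.3}
$$

uniformly in $q$.

Choose $q=q_\eta\to p$ so that $F$ has mean $p$. Both tests are similar, so the left side is zero. Hence $\int\Gamma(w,p)\,d(H')^f=0$ for every $H'\ll H$. Take $H'$ proportional to $\sum_{j=1}^fa_jH|_{A_j}$ and extract the coefficient of $a_1\cdots a_f$. The symmetric function $\Gamma(\cdot,p)$ then has zero integral over every measurable rectangle, so it vanishes $H^f$-almost everywhere. For $f=0$ this conclusion is immediate. For $f=n$ it contradicts the choice of $f$. Thus $f<n$.

Now fix $q\ne p$ and put $R_k=(q/p)^k\{(1-q)/(1-p)\}^{m-k}$. For almost every $w$,

$$
\Gamma(w,q)=\sum_k\Delta(x(w,k))\binom mkp^k(1-p)^{m-k}(R_k-R_{k^*}).
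$$

By (EC.2) and $0\le\phi\le1$, every term is zero or has the sign of $q-p$. If all terms vanish, then $\Delta(x(w,k))=0$ for $k\ne k^*$, and $\Gamma(w,p)=0$ forces the same at $k^*$. Therefore $(q-p)\int\Gamma(w,q)\,dH^f>0$. Equation (EC.3) gives the second alternative. ∎

*Proof of Corollary 1.* A test whose errors never exceed those of $\psi$ is similar, by the mixing argument of Section 3. The second alternative is excluded for every $H$, so the two tests have equal expectations under every law.

If $p^n<\beta<1-(1-p)^n$, equations (13) and (14) show that the binarized test is strictly dominated. Otherwise the $D_j$ are all nonnegative or all nonpositive. Then $h$ and $\psi$ are affine in each coordinate, so $\psi$ is the binarized test itself.

Finally, suppose an improvement $T'$ differs in distribution from $T_+$ under some $F$. Their survival probabilities then differ at some $p\in(0,1)$. Apply Theorem 5.1 to $\phi(x)=\Pr(T'>p\mid x)$, with $H$ chosen so that $F\ll\delta_0+\delta_1+H$. ∎

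### A.2 A pointwise normal threshold

Constants in Appendices A.2 to A.4 depend only on $\gamma$ and may change between occurrences. Put

$$
\zeta=-\Phi^{-1}(\beta),\qquad S=\sum_i(x_i-p),\qquad Q=\sum_i(x_i-p)^2.
$$

**Proposition A.1.** There is a constant $C$ such that $Q\ge C$ and $|S-\zeta\sqrt Q|\ge C$ imply

$$
\big|\psi(x)-\mathbf 1\{S>\zeta\sqrt Q\}\big|\le e^{-Q/8}.
$$

*Proof.* For any vector $z$, define $S_z$ and $Q_z$ in the same way. Write $\Pi_z(t)=\exp\{-tS_z-\chi(t)\}$, and set $\chi=\infty$ outside $[-1/p,1/(1-p)]$. This interval contains $[-1,1]$. The formula $-\log(1-a)-a=\int_0^as/(1-s)\,ds$ and the bound $|z_j-p|\le1$ give

$$
\chi(t)\ge\frac{Q_zt^2}{2(1+|t|)}\quad\text{for all }t,\qquad
\Big|\chi(t)-\frac{Q_zt^2}{2}\Big|\le Q_z|t|^3\quad\text{for }|t|\le\tfrac12.\tag{EC.4}
$$

Let $\omega(s)=1-\beta$ for $s>0$ and $\omega(s)=-\beta$ for $s<0$. Define

$$
\mathcal D(r)=\int\omega(s)e^{-rs-\chi(s/\sqrt{Q_z})}\,ds,\qquad
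\mathcal D_0(r)=\int\omega(s)e^{-rs-s^2/2}\,ds=\frac{\Phi(-r)-\beta}{\Phi'(r)}.
$$

Both functions decrease in $r$, and $\sqrt{Q_z}\,D(z)=\mathcal D(S_z/\sqrt{Q_z})$.

For $|s|\le\sqrt{Q_z}/2$, (EC.4) gives

$$
\big|e^{-\chi(s/\sqrt{Q_z})}-e^{-s^2/2}\big|\le|s|^3e^{-s^2/3}/\sqrt{Q_z}.
$$

For larger $|s|$, both exponentials are at most $e^{-|s|\sqrt{Q_z}/6}$. Thus $|\mathcal D-\mathcal D_0|\le C/\sqrt{Q_z}$ on $[\zeta-1,\zeta+1]$ once $Q_z$ is large.

We have $\mathcal D_0(\zeta)=0$, and $\mathcal D_0'$ is bounded above by a negative constant on that interval. Monotonicity of $\mathcal D$ now shows that

$$
D(z)<0\ \text{ if }\ S_z\ge\zeta\sqrt{Q_z}+C,\qquad
D(z)>0\ \text{ if }\ S_z\le\zeta\sqrt{Q_z}-C.
$$

Deleting one coordinate changes each of $S$ and $\sqrt Q$ by at most one. After enlarging $C$, the corresponding case of (EC.1) applies to $x$.

In the first case, $S\ge-|\zeta|\sqrt Q\ge-Q/8$. At $t=1/(1-p)\ge1$, (EC.4) gives

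$$
e_0(x)=\Pi_x(t)\le e^{-t(S+Q/4)}\le e^{-Q/8}.
$$

In the second case, $S\le Q/8$, and the same calculation at $t=-1/p$ bounds $e_1(x)$. ∎

### A.3 The rejection probability

*Proof of (15).* Put $\varepsilon=1/(\sigma\sqrt n)$ and $d=\sqrt n(\mu-p)/\sigma$. We may assume that $\varepsilon$ is below a small constant, since otherwise the theorem is trivial. For such $\varepsilon$, Gaussian decay gives

$$
|\delta|\le C\varepsilon(1+|d|)\quad\Longrightarrow\quad
|\Phi(d-\zeta+\delta)-\Phi(d-\zeta)|\le C'\varepsilon.\tag{EC.5}
$$

Let $\bar Q=\mathbb EQ=n\sigma^2(1+d^2/n)\ge\varepsilon^{-2}$. Boundedness gives $\operatorname{Var}Q\le\bar Q$. Write

$$
\sqrt Q=\sqrt{\bar Q}+\frac{Q-\bar Q}{2\sqrt{\bar Q}}-\rho,\qquad
0\le\rho\le\frac{(Q-\bar Q)^2}{2\bar Q^{3/2}}.
$$

Markov's and Chebyshev's inequalities give $\Pr(\rho>1)\le\varepsilon/2$ and $\Pr(Q<\bar Q/2)\le4\varepsilon^2$.

Put $\lambda=\zeta/(2\sqrt{\bar Q})$ and $W=S-\zeta\sqrt{\bar Q}-\lambda(Q-\bar Q)$. Then $S-\zeta\sqrt Q=W+\zeta\rho$. Proposition A.1 implies

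$$
\Pr(W>C)-C\varepsilon\le\mathbb E_F\psi\le\Pr(W>-C)+C\varepsilon.
$$

Up to a constant, $W$ is the sum of the iid variables $(X_i-p)-\lambda(X_i-p)^2$. As a function of $X_i$, each has derivative $1+O(\varepsilon)$. Its standard deviation is therefore $\sigma(1+O(\varepsilon))$, and its range is at most two. Also,

$$
\frac{\mathbb EW}{\sigma\sqrt n}=d-\zeta\sqrt{1+d^2/n}=d-\zeta+O(\varepsilon|d|).
$$

The Berry-Esseen error for this sum is $O(\varepsilon)$, because the third absolute central moment is at most the range times the variance. By (EC.5), both probabilities above equal $\Phi(d-\zeta)+O(\varepsilon)$. ∎

### A.4 The envelope for similar tests

*Proof of (16).* By reflection, suppose $\mu>p$. In view of (15), it suffices to prove $\mathbb E_F\phi\le\Phi(d-\zeta)+C\varepsilon$. This is immediate if $d\ge\varepsilon^{-1/2}$, so assume otherwise.

Define $dF_\eta\propto e^{-\eta x}\,dF$ for $\eta\ge0$, with variance $\sigma_\eta^2$. Its mean has derivative $-\sigma_\eta^2$. The derivative of its variance is minus its third central moment, whose magnitude is at most $\sigma_\eta^2$. Hence

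$$
e^{-\eta}\le\sigma_\eta^2/\sigma^2\le e^\eta.
$$

Since $\mu-p=\sigma^2d\varepsilon$ and $d\varepsilon\le1/2$, some $\eta\le2d\varepsilon$ gives mean $p$. At that value, $\sigma_\eta/\sigma=1+O(d\varepsilon)$.

By the Berry-Esseen theorem, the event

$$
E=\{S>\sigma_\eta\sqrt n(\zeta-C\varepsilon)\}
$$

has $F_\eta$-probability at least $\beta=\mathbb E_{F_\eta}\phi$ for a suitable $C$. It is a likelihood-ratio region for $F$ against $F_\eta$. The Neyman-Pearson lemma, Berry-Esseen under $F$, and (EC.5) give

$$
\mathbb E_F\phi\le\Pr\nolimits_F(E)
\le\Phi\Big(d-\frac{\sigma_\eta}{\sigma}(\zeta-C\varepsilon)\Big)+C\varepsilon
\le\Phi(d-\zeta)+C'\varepsilon.\qquad∎
$$

### A.5 Limit laws and paired decisions

*Proof of Corollary 2.* Equation (15) gives $\Pr_F\{\sqrt n(T_+-\mu)>s\}\to\Phi(b-s/\sigma)$. If $T$ is nondecreasing in $K$, each $\mathbf 1\{T>p\}$ is already the Neyman-Pearson test of its size. Thus $T_{\rm RB}$ has the distribution of $T_+$ under $\operatorname{Bernoulli}(\mu)$, to which the first claim applies. ∎

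*Proof of Corollary 3.* On laws supported on $\{-1,1\}$, the gate is majority vote. Let $m^*>0$ maximize its regret on those laws. Majority is Bayes against the equal mixture of means $m^*$ and $-m^*$, so no rule has smaller maximum regret there. Theorem 4.2 extends minimaxity to all laws and gives strictness. Corollary 1 gives admissibility.

For the second claim, Theorem 4.2 and Hoeffding's inequality bound the regret by $|m|e^{-nm^2/2}$. We may therefore restrict attention to bounded $\sqrt n|m|$. For large $n$, mix the gain law with the law on $\{-1,1\}$ of the same mean until its variance is $s_0^2$. This increases the law in convex order and cannot reduce regret. At that variance, (15) gives

$$
\sqrt n\cdot\text{regret}=\sqrt n|m|\,\Phi(-\sqrt n|m|/s_0)+o(1).
$$

Maximizing gives $c_*s_0$. The regret of binarized majority depends only on $m$, and the same calculation at binary laws gives $c_*$.

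For the third claim, let $\tilde g_i\in\{-1,0,1\}$ be the difference of the two binarized outcomes in pair $i$. Its conditional mean is $g_i$, so its law is larger in convex order. Zero entries drop out of (17). Hence $w_{\rm pair}(\tilde g)$ is majority vote among the nonzero entries, which is the stated rule of [14]. Theorem 4.2 gives dominance.

If all outcomes in $n-1\ge1$ pairs are fractional, their binarized differences can be all $1$ or all $-1$. The function $D$ has opposite signs at these two vectors. Identity (14) holds for any independent mean-preserving randomization of the coordinates, so the Jensen gap is positive. Equation (13) gives strictness. ∎
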